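# Fusing Measurement Models: When Many Linear Latents Are Exactly One Monotone Latent

Claude

*Autonomous unpublished manuscript*

## Abstract

Silva and Scheines (2004) make a nonlinear measurement model linear by splitting a latent variable into several. We ask when this operation can be run backwards. When is the joint distribution of several pure clusters exactly that of a single latent which stochastically increases each indicator?

We show that every sufficiently smooth, sufficiently small perturbation of a regular monotone one-latent model is again such a model. The class therefore imposes no analytic equality constraint, even on continuous indicators. For Gaussian latents and smooth log-concave errors we find a sharp threshold: strongly correlated clusters fuse exactly if the errors have exponential tails, and never if a tail is lighter. With Gaussian errors and two latents of correlation $1-\Delta$, tetrad constraints find the split from $O(\Delta^{-2})$ observations, but refuting a single monotone latent takes $\exp(\Delta^{-2+o(1)})$.

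**Keywords:** measurement models, latent variables, tetrad constraints, monotone unidimensionality, identifiability

## 1 Introduction

A common outcome of latent variable discovery is that one concept turns out to be two. In their analysis of a test anxiety questionnaire, for instance, Silva and Scheines (2004) find that the items meant to measure "worry" form two clusters. A psychologist will want to know whether these are two traits, or one trait to which different items respond in different ways.

The same report gives a reason to ask. Its Figure 1 takes a latent with linear effects on some indicators and nonlinear effects on others, and rewrites it as two latents with linear effects. This is offered as evidence that linearity of measurement is a mild assumption. We ask the converse question: **which models with several linearly measured latents can be fused back into one latent?**

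Some restriction is needed, because an unrestricted latent can encode the whole observed vector. We use the standard one from psychometrics: higher values of the latent make higher responses more likely. Fusion might then seem impossible for continuous indicators. The model is a mixture along one monotone curve, and it would have to reproduce an entire function of many variables. We show that it can.

The remaining sections are:

- **Section 2: Related work** reviews the closest results;
- **Section 3: Problem statement and assumptions** defines fusion;
- **Section 4: Exact fusion** gives the representation theorems and the tail threshold;
- **Section 5: Statistical learning** treats the fully Gaussian model;
- **Section 6: Discussion and future work** describes the limits of the results.

The longer proofs are in the Appendix.

## 2 Related work

Silva and Scheines (2004) and Silva et al. (2006) separate indicators into clusters by tetrad constraints. Spirtes (2013) extends rank constraints to models that are linear only below the relevant choke sets. Li et al. (2026) obtain constraints on cross-Hessians for a class of nonlinear models. That nonlinear responses can produce extra linear factors is the old problem of difficulty factors (McDonald and Ahlawat, 1974). That phenomenon concerns covariances, whereas we reproduce the whole distribution.

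The closest work is on monotone unidimensional models. Without a restriction on the responses, a single latent explains anything (Suppes and Zanotti, 1981). Holland and Rosenbaum (1986) showed that monotonicity makes the hypothesis testable, through inequalities called conditional association. Junker and Ellis (1997) characterized the model for infinite sequences of indicators. Ligtvoet (2022) and Ellis et al. (2025) study necessary conditions and tests for finitely many indicators. We give sufficient conditions for finitely many continuous indicators, and a lower bound on the sample size of every test. Our negative result and our test both use the Holland–Rosenbaum inequality.

Slow rates are known for recovering a low-dimensional support under additive noise (Genovese et al., 2012; Capitao-Miniconi et al., 2023). Our one-latent models need not have additive noise.

Two familiar ideas enter the proofs. Producing a prescribed term by averaging small oscillations is in the spirit of Nash (1954). Approximating a Gaussian by a discrete Gaussian mixture is standard; see Ma et al. (2024).

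## 3 Problem statement and assumptions

We consider semilinear models without edges among the observed variables. Thus $X=Y+\varepsilon\in\mathbb R^p$, where $p\ge2$ and the vector $Y$ of *true scores* is a linear function of the latents. The errors are independent of each other and of $Y$.

**Definition 1 (Pure model)** *A pure model has two or more latents $\eta_i$, each with at least three indicators, and*
$$X_a=\ell_a\eta_{c(a)}+\varepsilon_a,\qquad \ell_a>0 .$$

**Definition 2 (Fusion)** *In a monotone one-latent model, $X_1,\dots,X_p$ are independent given a real random variable $\theta$, and $P(X_a>t\mid\theta)$ is nondecreasing in $\theta$ for all $a$ and $t$. A distribution fuses if it is exactly the distribution of $X$ in some such model.*

We take the errors to have a common shape, and rescale the indicators so that the errors have the same density $f$.

**Definition 3 (Regular errors)** *A density $f=e^{-V}$ on $\mathbb R$ is regular if $V$ is convex and infinitely differentiable, and each derivative of order at least two is bounded. It has exponential tails if $V'$ is also bounded.*

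The logistic density is regular with exponential tails. The Gaussian density is regular without them. Densities proportional to $\exp(-(1+x^2)^{\gamma/2})$ are regular for $1\le\gamma\le2$, and have exponential tails only for $\gamma=1$.

## 4 Exact fusion

### 4.1 Monotone measurement imposes no equalities

**Theorem 1** *Let $P_0$ be a monotone one-latent model on $[0,1]^p$. Suppose that on some open interval $I$ the latent has a positive smooth density, and that the conditional densities $f_a(x\mid\theta)$ are positive and smooth on $[0,1]\times I$, with $\partial_x\partial_\theta\log f_a>0$. Then there is $\gamma>0$ such that every probability distribution*
$$P_0+e(x)\,dx\qquad\text{with}\qquad \|e\|_{C^{p^2+p+1}}\le\gamma$$
*fuses.*

So the universality observed by Suppes and Zanotti survives locally under monotonicity.

The construction rests on an identity. If $\sigma$ is uniform on the sign vectors with product $+1$, then
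$$E\prod_a(f_a+b\sigma_ag_a)=\prod_af_a+b^p\prod_ag_a .$$
The perturbed factors are not stochastically ordered. We place them at different values of $\theta$, so that the upward drift of the original model restores the order. Quadrature rules keep the identity exact despite the drift. Each product term of $e$ uses a short interval of latent values, and smoothness makes the total length finite.

**Corollary 1** *Let $\Psi$ be a real functional on positive smooth densities on $[0,1]^p$ that is analytic along line segments. If $\Psi$ vanishes on all such densities that fuse, it vanishes identically.*

**Proof:** Take $f_a(x\mid\theta)=1+\theta(2x-1)$, with $\theta$ uniform on $[-1/2,1/2]$. By Theorem 1, $\Psi$ vanishes on an initial part of the segment from $P_0$ to any other density. Hence it vanishes on the whole segment. □

This covers polynomials in moments of any order, determinants of density values, and minors of the Hessian of the log-density.

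### 4.2 Fusing semilinear models

**Theorem 2** *Let the errors be regular with exponential tails. Let $S$ have a positive smooth density on some interval, and let $\ell_a>0$. Suppose that the true scores $Y^{(i)}$ converge in distribution to $(\ell_1S,\dots,\ell_pS)$, and that $\sup_iEe^{t|Y^{(i)}|}<\infty$ for every $t$. Then $Y^{(i)}+\varepsilon$ fuses for all large $i$.*

There is no restriction on the number of latents or on the form of the structural model, and indicators may have several latent parents.

For Gaussian latents, the condition on the tails is exactly the right one.

**Theorem 3** *Consider pure models with fixed loadings, regular errors, and standardized jointly Gaussian latents whose correlations lie in $(0,1)$.*

1. *If the errors have exponential tails, there is $\rho_0<1$ such that the model fuses whenever all latent correlations exceed $\rho_0$.*
2. *Otherwise the model never fuses.*

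In the first case, rule CS1 of Silva and Scheines still separates the clusters. Its tetrad equalities hold in any pure model. The tetrad difference that it requires to be nonzero is a product of loadings times $1-\rho^2$. The correlations and first-order partial correlations are positive when $\rho_0$ is close to one. Yet the same distribution arises from a graph in which all indicators have one parent. No valid test of that hypothesis has power above its level, at any sample size.

For categorical responses the tail condition disappears.

**Corollary 2** *In the setting of Theorem 3, record each indicator only through finitely many fixed thresholds. Then, for any regular errors, the recorded distribution fuses once all latent correlations are close enough to one.*

## 5 Statistical learning

The fully Gaussian model, which Silva and Scheines use for scoring, never fuses. We now ask how much data it takes to see this.

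Fix the loadings of a pure model with standard Gaussian errors and two standardized Gaussian latents of correlation $1-\Delta$. Let $n^*(\Delta)$ be the least sample size at which some test rejects with probability at least $3/4$ under this model, and at most $1/4$ under every monotone one-latent model.

**Theorem 4** *There are $c,C>0$, depending only on the loadings, such that for all small $\Delta$,*
$$\exp\!\Big(\frac{c}{\Delta^2\log(1/\Delta)}\Big)\le n^*(\Delta)\le\exp\!\Big(\frac C{\Delta^2}\Big).$$

The tetrad difference in CS1 has order $\Delta$, so it is detected from $O(\Delta^{-2})$ observations. Up to a logarithm in the exponent, replacing linearity by monotonicity exponentiates the sample size.

The upper bound tests a single conditional association inequality. In this problem, that classical tool is therefore optimal among all tests, up to the same logarithm.

## 6 Discussion and future work

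Splitting a latent is an innocent way to obtain a linear representation. Our results show that the number of latents in the representation can depend entirely on linearity of measurement. This remains true when the whole distribution is known and the rival model is required to be monotone.

The fused models are specially constructed, and a faithfulness assumption for monotone models could exclude them. Our results say that some such assumption is needed. They do not conflict with the soundness of CS1 for semilinear models.

Several questions remain:

- the thresholds $\gamma$ and $\rho_0$ depend on the number of indicators, and we have not computed values for realistic questionnaires;
- Theorem 4 leaves a logarithmic gap and treats only two latents;
- Theorems 2–4 do not cover edges among observed variables.

## Appendix

## A Proofs

A *chain mixture* is a finite measure $\int\bigotimes_a\nu_{a,\theta}\,\pi(d\theta)$, with $\theta$ real, whose factors are stochastically nondecreasing in $\theta$ after normalization. Normalizing constants can be moved into $\pi$, so a chain mixture of mass one fuses.

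For a finite measure $\nu$ on $\mathbb R$, put
$$L_t(\nu)=\log\nu(t,\infty)-\log\nu(-\infty,t],$$
considering only those $t$ for which both terms are finite. Among equivalent measures, stochastic order is the pointwise order of $L_t$. Multiplying $\nu$ by a function with values in $[e^{-z},e^z]$ changes $L_t$ by at most $2z$. For a differentiable family of densities $k(\cdot,\theta)$ with respect to $\mu$,
$$\partial_\theta L_t(k\mu)=\frac{\int_{x>t}\partial_\theta k\,d\mu}{\int_{x>t}k\,d\mu}-\frac{\int_{x\le t}\partial_\theta k\,d\mu}{\int_{x\le t}k\,d\mu}.\tag{1}$$

If $Z$ has a density bounded by $B$, then
$$E[Z\mid Z>t]-E[Z\mid Z\le t]\ \ge\ E|Z-\operatorname{med}Z|\ \ge\ \frac1{4B}.\tag{2}$$
For $t$ above the median, the left side is at least $E[Z\mid Z>\operatorname{med}Z]-EZ$, which equals the middle term. The other case is symmetric. The last inequality follows from $P(|Z-\operatorname{med}Z|\le s)\le2Bs$.

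Put $q=1/(p+1)$. For a function $e$ of $p$ variables, define
$$N(e)=\inf\Big\{\sum_j|c_j|^q:\ e(x)=\sum_jc_j\prod_ag_{ja}(x_a),\ \ |g_{ja}|\le1\Big\},$$
where the sums are countable, the $c_j$ are complex and the $g_{ja}$ are complex and measurable. When $\sum_j|c_j|^q$ is finite, the series converges absolutely and uniformly.

The functional $N$ is subadditive and submultiplicative, and $N(ce)=|c|^qN(e)$. Expanding into real and imaginary parts shows that a real $e$ has a real representation with $\sum_j|c_j|^q\le2^{p+1}N(e)$.

Throughout, $\mu=\bigotimes_a\mu_a$ is a product probability measure.

**Lemma 1** *For each $D$ there is $\kappa=\kappa(p,D)>0$ with the following property. Let $\psi_a(x,u)\ge1/2$, for $u\in[0,1]$, be polynomials in $u$ of degree at most $D$ with bounded measurable coefficients. Suppose that $\partial_uL_t(\psi_a(\cdot,u)\mu_a)\ge\beta$ for all $a,t,u$, where $0<\beta\le1$. If $e$ is real and $N(e)\le2^{-p-1}(\kappa\beta)^{pq}$, then*
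$$\Big(\int_0^1\prod_a\psi_a(x_a,u)\,du+e(x)\Big)\mu$$
*is a chain mixture whose factors lie between those at $u=0$ and $u=1$.*

**Proof:** For each $\sigma\in\{\pm1\}^p$, choose a finitely supported probability measure $\lambda_\sigma$ on $(0,1)$ that integrates polynomials of degree at most $pD$ as Lebesgue measure does. The supports can be made disjoint. Indeed, the mean of a random vector is a finite convex combination of its values on any set of probability one, so each rule can avoid the nodes already used.

Let $d$ be the least distance between distinct points among all these nodes, $0$ and $1$. Put $\kappa=d/16$.

Take a real representation of $e$ as above, with all $c_j\ne0$, and set
$$\alpha_j=\big(|c_j|/(\kappa\beta)^p\big)^q,\qquad b_j=\kappa\beta\alpha_j .$$
Then $\sum_j\alpha_j\le1$ and $\alpha_jb_j^p=|c_j|$. Choose disjoint intervals $I_j=[u_j,u_j+\alpha_j)$ in $[0,1]$.

Replace the part of the mixture over $I_j$ as follows. Draw $\sigma$ uniformly subject to $\prod_a\sigma_a=\operatorname{sign}c_j$. Then draw $v$ from $\lambda_\sigma$, and put $u=u_j+\alpha_jv$. Use the factors
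$$\psi_a(x_a,u)+b_j\sigma_ag_{ja}(x_a),$$
with total weight $\alpha_j$. The supports are disjoint, so $u$ determines $\sigma$.

*The mixture is the required one.* For fixed $\sigma$ and $x$, the product of the factors is a polynomial in $v$ of degree at most $pD$. We may therefore replace $\lambda_\sigma$ by Lebesgue measure, and then average over $\sigma$. The product of the $\sigma_a$ over any nonempty proper subset has mean zero. What remains is
$$\int_{I_j}\prod_a\psi_a(x_a,u)\,du+c_j\prod_ag_{ja}(x_a).$$
Summing over $j$, and leaving the rest of $[0,1]$ unchanged, gives the stated measure.

*The factors are ordered.* Since $\psi_a\ge1/2$ and $b_j\le1/16$, the perturbation multiplies a factor by a function in $[e^{-4b_j},e^{4b_j}]$. It changes $L_t$ by at most $8b_j=\beta\alpha_jd/2$. The perturbed factor at a node $u$ thus lies between the unperturbed factors at $u-\alpha_jd/2$ and $u+\alpha_jd/2$. These intervals lie in $I_j$ and have disjoint interiors. □

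**Lemma 2** *Let $k_a(x,\theta)$ be real and smooth in $\theta\in[-1,1]$, with $k_a(x,0)=1$ and $|\partial_\theta^jk_a|\le C_j$ for all $j\ge0$. There is $\alpha_0>0$, depending only on $p$ and the $C_j$, such that the following holds for $0<\alpha\le\alpha_0$. Suppose that $\partial_\theta L_t(k_a\mu_a)\ge\alpha$ for all $a$, $t$ and $\theta\in[0,\alpha]$. Put*
$$G(x)=\int_0^1\prod_ak_a(x_a,\alpha u)\,du .$$
*Then $N(G)$ is bounded in terms of $p$ and the $C_j$. For every real $e$ with $N(e)\le\alpha^2$, the measure $(G+e)\mu$ is a chain mixture whose factors lie between those at $\theta=0$ and $\theta=\alpha$.*

**Proof:** Multiply $k_a$ by a smooth cutoff in $\theta$ and expand in a Fourier series. For $|\theta|\le1/2$ this gives
$$k_a(x,\theta)=\sum_{n\in\mathbb Z}h_{an}(x)e^{in\theta},\qquad \sup_x|h_{an}|\le C'_m(1+|n|)^{-m}\ \text{ for every }m.\tag{3}$$
The bound on $N(G)$ follows.

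Let $D=2p$, and let $\psi_a(x,\cdot)$ be the polynomial interpolating $u\mapsto k_a(x,\alpha u)$ at $0,1/D,\dots,1$. Interpolation at these nodes is bounded in the supremum norm. Its error in $C^1[0,1]$ is at most a constant times the supremum of the derivative of order $D+1$.

Here that error is $O(\alpha^{2p+1})$, while $k_a(x,\alpha u)=1+O(\alpha)$. For small $\alpha$ we obtain $\psi_a\ge1/2$ and, by (1),
$$\partial_uL_t(\psi_a\mu_a)\ge\alpha^2-O(\alpha^{2p+1})\ge\alpha^2/2 .$$

Interpolating (3) term by term gives
$$G-\int_0^1\prod_a\psi_a\,du=\sum_{n\in\mathbb Z^p}c_n\prod_ah_{an_a},\qquad |c_n|\le C(\alpha|n|)^{2p+1}.$$
As $\alpha^2=\alpha^{(2p+2)q}$, it follows that
$$N\Big(G+e-\int_0^1\prod_a\psi_a\,du\Big)\le C\alpha^{(2p+1)q}.$$
Lemma 1 with $\beta=\alpha^2/2$ allows a constant times $\alpha^{2pq}$, which is larger for small $\alpha$. The endpoints are interpolation nodes, so the extreme factors are the stated ones. □

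**Lemma 3** *Let $P_0$ be a monotone one-latent model, and let $\mu_a$ be the conditional law of $X_a$ at $\theta_0$. Suppose that, in a neighborhood of $\theta_0$:*

1. *the latent has a positive smooth density;*
2. *the conditional laws have densities with respect to $\mu_a$, and each $\theta$-derivative of these densities is bounded uniformly in $x$;*
3. *$\partial_\theta L_t\ge b>0$ for all indicators and all $t$.*

*Then there is $\gamma>0$ such that every probability distribution $P_0+e\mu$ with $N(e)\le\gamma$ fuses.*

**Proof:** Change $\theta$ affinely so that $\theta_0=0$ and the neighborhood contains $[-1,1]$, and let $b$ refer to the new scale. Let $\pi$ be the latent density. Absorb $\pi(\theta)/\pi(0)$ into the first factor, which does not change $L_t$.

Take $\alpha\le\min(\alpha_0,b)$. The part of $P_0$ with $\theta\in[0,\alpha]$ is $\pi(0)\alpha G\mu$. By Lemma 2, it remains a chain mixture between the same endpoints after $e\mu$ is added, provided that $N(e)\le(\pi(0)\alpha)^q\alpha^2$. Insert it between the parts with $\theta<0$ and $\theta>\alpha$. □

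**Proof of Theorem 1:** Fix $\theta_0\in I$. Near it, the score $\partial_\theta\log f_a$ has slope in $x$ bounded below by a positive constant. So (1) and (2) give condition 3 of Lemma 3. The other two conditions are immediate.

Put $r=p^2+p+1$, and extend $e$ to a periodic $C^r$ function on a larger cube, with comparable norm. Its Fourier coefficients are $O(\|e\|_{C^r}(1+|n|)^{-r})$. Fourier modes are products and $rq>p$, so $N(e)\le C\|e\|_{C^r}^q$. Dividing by $\prod_af_a(x_a\mid\theta_0)$ changes only the constant. Lemma 3 applies. □

**Proof of Theorem 2:** After a translation, $S$ has a positive smooth density near $0$. Let $P_0$ be the law of $(\ell_aS+\varepsilon_a)_a$, with $\theta=S$ and $\mu_a=f(x)\,dx$. All derivatives of $V$ are bounded, so
$$|\partial_y^jf(x-y)|\le C_je^{C|y|}f(x).\tag{4}$$

Let $F$ be the distribution function of $f$. Then $\partial_\theta L_t$ equals $\ell_a\big(f/F+f/(1-F)\big)$, evaluated at $t-\ell_a\theta$. By log-concavity, the first ratio is nonincreasing and the second is nondecreasing. Their sum is therefore at least twice the value of $f$ at its median. So Lemma 3 applies to $P_0$.

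Let $(\chi_j)_{j\in\mathbb Z}$ be a continuous partition of unity, with $\chi_j$ supported in $[j-1,j+1]$. On that interval, (4) and the argument for (3) give
$$\frac{f(x-y)}{f(x)}=\sum_nh_{jn}(x)e^{iny},\qquad \sup_x|h_{jn}|\le C_me^{C|j|}(1+|n|)^{-m}.$$
The density of $Y+\varepsilon$ with respect to $\mu$ is thus
$$\sum_{j,n\in\mathbb Z^p}E\Big[e^{in\cdot Y}\prod_a\chi_{j_a}(Y_a)\Big]\prod_ah_{j_an_a}(x_a).$$

Along the sequence of true scores, each expectation converges to its value under $P_0$. For every $t$, the expectations and their limits are $O(e^{-t|j|})$, uniformly in $n$ and along the sequence. By dominated convergence, the difference of the densities tends to zero in $N$. Lemma 3 completes the proof. □

**Proof of Theorem 3:** If part 1 failed, there would be a sequence of models that do not fuse and whose correlations all tend to one. This contradicts Theorem 2.

For part 2, $V'$ is unbounded. Negating all variables if necessary, assume that $V'(x)\to\infty$ as $x\to\infty$. The hazard rate $H=f/(1-F)$ is continuous and nondecreasing. It tends to $0$ at $-\infty$, and convexity of $V$ gives $H\ge V'$. So $H$ takes every positive value.

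Let $X_1,X_3$ measure $\eta_1$, let $X_2,X_4$ measure $\eta_2$, and let $\rho$ be the correlation of these latents. Given $m>0$, choose $z_3$ and $z_4$ with $\ell_aH(z_a-\ell_am)=m$.

Conditionally on $X_3>z_3$, the density of $\eta_1$ is proportional to $e^{-U}$, where
$$U'(y)=y-\ell_3H(z_3-\ell_3y).$$
We have $U'(m)=0$ and $U''\ge1$. Under this conditional law, integration by parts gives
$$E(\eta_1-m)^2\le E[(\eta_1-m)U'(\eta_1)]=1 .$$
Also, $\eta_2-\rho\eta_1$ is independent of $(\eta_1,X_3)$. Hence $(X_1/\ell_1,X_2/\ell_2)$ is at bounded mean square distance from $(m,\rho m)$, uniformly in $m$ and $\rho$. Conditioning on $X_4>z_4$ instead gives $(\rho m,m)$.

Let $A$ and $B$ be the events that $X_1/\ell_1$ and $X_2/\ell_2$, respectively, exceed $(1+\rho)m/2$. Take $m=C/(1-\rho)$ with $C$ large. By Chebyshev's inequality,
$$P(A\setminus B\mid X_3>z_3)\ge0.9,\qquad P(B\setminus A\mid X_4>z_4)\ge0.9 .$$
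Put $v_a=P(X_a>z_a)$, and reweight the distribution by
$$w=\frac{\mathbf 1\{X_3>z_3\}}{2v_3}+\frac{\mathbf 1\{X_4>z_4\}}{2v_4}.$$
The reweighted law $P^w$ satisfies
$$P^w(A\setminus B)\ge0.45,\qquad P^w(B\setminus A)\ge0.45 .\tag{5}$$

Now let $Q$ be a monotone one-latent model with $E_Qw>0$, and let $Q^w$ be its normalized reweighting. We use the argument of Holland and Rosenbaum. Reweighting by a function of $X_3,X_4$ leaves the law of $(X_1,X_2)$ given $\theta$ unchanged. The covariance of $\mathbf 1_A$ and $\mathbf 1_B$ is then that of two nondecreasing functions of $\theta$, so it is nonnegative. Equivalently,
$$Q^w(A\setminus B)\,Q^w(B\setminus A)\le Q^w(A\cap B)\,Q^w(A^c\cap B^c).$$
The four probabilities sum to one, so
$$\min\{Q^w(A\setminus B),\,Q^w(B\setminus A)\}\le1/4 .\tag{6}$$
By (5) and (6), $P$ does not fuse. □

**Proof of Corollary 2:** Apply Lemma 3 to the thresholded one-factor model. There are finitely many categories, each with a positive smooth conditional probability, and $\partial_\theta L_t>0$ at each threshold. On a finite product set, $N(e)\le\sum_x|e(x)|^q$. The cell probabilities converge to those of the one-factor model as the correlations tend to one. □

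**Proof of Theorem 4, upper bound:** We keep the notation of the proof of Theorem 3. Here $m=C/\Delta$ and $H(x)\ge x$, so $z_3,z_4\le Cm$. Therefore $v=\min(v_3,v_4)\ge\exp(-C/\Delta^2)$.

Draw $\lceil3200/v\rceil$ observations, and keep each with probability $vw\le1$. Reject if at least 400 are kept and, among the first 400 kept, both $A\setminus B$ and $B\setminus A$ have frequency above $0.35$.

By Chebyshev's inequality, a frequency from 400 draws errs by $0.1$ or more with probability at most $1/16$. So (6) bounds the level by $1/16$. Under the Gaussian model, the waiting time for 400 kept observations has mean $400/v$, so too few are kept with probability at most $1/8$. By (5), the power is at least $1-1/8-2/16=3/4$. □

**Proof of Theorem 4, lower bound:** Put $\delta^2=\Delta/2$. The Gaussian model $P$ can be written as
$$X_a=\ell_a(S+\delta t_aT)+\varepsilon_a ,$$
where $t_a=\pm1$ marks the cluster, and $S\sim\mathcal N(0,1-\delta^2)$ and $T\sim\mathcal N(0,1)$ are independent. Let $\omega(s,\tau,x)$ be the joint density of $(S,T,X)$, and let $\omega(x)$ be the density of $X$.

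Given $X=x$, the pair $(S,T)$ is Gaussian. Its mean $y=(y_S,y_T)$ is linear in $x$, and its covariance $W$ has eigenvalues between positive constants. Since $W_{TT}\ge1/(W^{-1})_{TT}=1/(1+\delta^2\sum_a\ell_a^2)$,
$$\operatorname{Var}y_T(X)=1-W_{TT}\le C\delta^2 .\tag{7}$$

We approximate $P$ by a chain mixture with small relative error on a very large set, and then remove that error with Lemma 2.

*Step 1: a monotone grid.* For a constant $C_*$ to be chosen, put
$$h=(C_*\log(1/\delta))^{-1/2},\qquad J=\lfloor1/(10\delta)\rfloor,\qquad K=hJ .$$
Consider the points
$$(s_{ij},\tau_j)=(hi+2\delta hj,\ hj),\qquad i\in\mathbb Z,\ |j|\le J,$$
in lexicographic order. Both $s+\delta\tau$ and $s-\delta\tau$ increase by at least $\delta h$ when $j$ increases by one. They increase by at least $h-6\delta hJ\ge0.4h$ from $(i,J)$ to $(i+1,-J)$.

Extend each point to a segment of length $\delta^5$ in the $s$ direction. For small $\delta$, all true scores increase along and between the segments. Define $R$ by
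$$R\,\omega(x)=\sum_{i\in\mathbb Z,\ |j|\le J}h^2\int_0^1\omega(s_{ij}+\delta^5u,\tau_j,x)\,du.\tag{8}$$
Then $R$ is a function of $y$, with period $h$ in $y_S$.

If $j$ ranged over all of $\mathbb Z$, then $R$ would be an average of lattice sums of the posterior density. By Poisson summation it would equal $1+O(e^{-c/h^2})$ in the $C^r$ norm, where we fix $r=3(p+1)$. On $|y_T|\le3K/4$, the omitted terms are $O(e^{-cK^2})$ in the same norm. So for small $\delta$ we have $R\le2$ everywhere, and
$$\|R-1\|_{C^r(|y_T|\le3K/4)}\le C\delta^{cC_*},$$
with $c$ independent of $C_*$.

*Step 2: a correcting multiplier.* Take a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Define
$$M=1+\chi(y_T/K)(1/R-1)\qquad\text{for }|y_T|\le K,$$
and extend $M$ with period $2K$ in $y_T$. Then $1/2\le M\le2$ everywhere, and $MR=1$ on $|y_T|\le K/2$.

The Fourier coefficients of $M-1$ are at most $C\delta^{cC_*}(1+|n_1|+|n_2|/K)^{-r}$. Because $y$ is linear in $x$, each Fourier mode is a product of functions of the $x_a$. As $rq=3$ and $K\le1/\delta$, a large enough $C_*$ gives
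$$N(M-1)\le CK\delta^{cC_*q}\le C\delta^7 .\tag{9}$$

*Step 3: the candidate.* Delete from (8) the terms with $|s_{ij}|>\delta^{-2}/(2\max_a\ell_a)$. Their total mass is $O(e^{-c/\delta^4})$. Multiply the remaining sum by $M$, restrict it to the box $[-\delta^{-2},\delta^{-2}]^p$, and normalize. Call the result $Q$.

The density $MR\,\omega$ equals $\omega$ on $|y_T|\le K/2$, and is at most $4\omega$ elsewhere. The complement of the box has $P$-probability $O(e^{-c/\delta^4})$. By (7),
$$\operatorname{TV}(P,Q)\le Ce^{-c/\delta^4}+Ce^{-cK^2/\delta^2}\le C\exp\Big(-\frac{c}{\delta^4\log(1/\delta)}\Big).\tag{10}$$

*Step 4: $Q$ fuses.* Fix a retained segment. Put $m_a=\ell_a(s_{ij}+\delta t_a\tau_j)$, and let $\mu_a$ be $\mathcal N(m_a,1)$ conditioned on $[-\delta^{-2},\delta^{-2}]$. Parameterize the segment by $s=s_{ij}+\delta^2\theta$, with $0\le\theta\le\alpha=\delta^3$.

On the box, its term in (8) is a positive multiple of $G\mu$, in the notation of Lemma 2. The factors are
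$$k_a(x,\theta)=\exp\big(\ell_a\delta^2\theta(x-m_a)-\ell_a^2\delta^4\theta^2/2\big),$$
with the ratio of the densities of $S$ at $s$ and at $s_{ij}$ absorbed into $k_1$. The quantities $\delta^2x$, $\delta^2m_a$ and $\delta^2s_{ij}$ are bounded. So the constants $C_j$ of Lemma 2 depend neither on $\delta$ nor on the segment.

Along the segment, the Gaussian centers lie inside the box, so the truncated densities are at most one. By (1) and (2),
$$\partial_\theta L_t\ge\ell_a\delta^2/4\ge\alpha .$$
By (9), for small $\delta$,
$$N(G(M-1))\le C\delta^7\le\alpha^2 .$$
Lemma 2 now shows that $MG\mu$ is a chain mixture between the endpoints of the segment.

Gaussians truncated to a common interval are stochastically increasing in their centers. By Step 1, the finitely many chain mixtures therefore concatenate into one, and $Q$ fuses.

A test with the required level and power must satisfy $n\operatorname{TV}(P,Q)\ge1/2$. The lower bound follows from (10) and $\delta^2=\Delta/2$. □
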